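# SPARSE RECOVERY AND NON-LIPSCHITZ MINIMIZATION ON RANDOM SUPPORTS WITHOUT CONDITIONING ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares problems with concave, possibly non-Lipschitz penalties are strongly NP-hard, and their second order optimality conditions do not identify the support of a good solution. We give global guarantees for ill-conditioned matrices $A\in\mathbb R^{m\times n}$ when the data come from a $k$-sparse vector with randomly placed entries. The nonzero values are unknown. They are fixed before the positions are drawn, and their magnitudes lie in a known interval $[\alpha,\beta]$. For a fixed failure probability, let $r$ be of order $k^2B\log^3(nB)$, where $B=1+\log(\beta/\alpha)$. A randomized smoothing reweighted least squares method recovers the vector exactly from noiseless data whenever any $r+1$ columns of $A$ are linearly independent. Its number of real arithmetic operations has a polynomial bound that does not involve the entries of $A$. Under Gaussian noise of known variance $\sigma^2$, and for every $A$, a second stage returns an $O(r)$-sparse vector with squared prediction error $O(\sigma^2r\log n)$. For normalized columns and a sufficiently large regularization parameter $\lambda$, this vector minimizes the objective with penalty $\varphi$ globally to within $\sigma^2+8r\lambda\varphi(\beta)$.

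**Key words.** non-Lipschitz optimization, sparse recovery, smoothing methods, affine scaling, random support, global optimality

**AMS subject classifications.** 90C26, 65K05, 94A12, 62J07

## 1. Introduction.

We study the regularized least squares problem

$$\min_{x\in\mathbb R^n} f(x):=\|Ax-b\|^2+\lambda\sum_{i=1}^n\varphi(|x_i|),\tag{1.1}$$

where $A=(a_1,\dots,a_n)\in\mathbb R^{m\times n}$, $n\ge2$, and $\lambda>0$. We also study its noiseless counterpart, the search for the sparsest solution of $Ax=b$. The penalty $\varphi:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing with $\varphi(0)=0$. Examples are the non-Lipschitz penalty $t^q$ with $0<q<1$ and the fraction, logarithmic, hard thresholding, smoothly clipped absolute deviation, and minimax concave penalties.

The matrix is deterministic and arbitrary. The vector $b$ is generated as follows.

**Assumption 1.1.** The numbers $k\ge1$, $0<\alpha\le\beta$, $\nu\ge1$, and $\sigma,\eta\ge0$ are known.

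(i) The indices $i_1,\dots,i_k$ are random and distinct, and for all $j$ and $i$,
$$\mathbb P(i_j=i\mid i_l,\ l\ne j)\le\nu/n.$$

(ii) There are fixed unknown numbers $\xi_{j,i}$ with $\alpha\le|\xi_{j,i}|\le\beta$ such that $x^*_{i_j}=\xi_{j,i_j}$ for $j=1,\dots,k$. The other components of $x^*$ vanish.

(iii) $b=Ax^*+\sigma g+\zeta$. Here $g$ is a standard normal vector independent of the indices, and $\|\zeta\|\le\eta$. The vector $\zeta$ may depend on $x^*$ and $g$.

For instance, take any vector with $k\le n/2$ nonzero entries of magnitude in $[\alpha,\beta]$, and permute its coordinates uniformly at random. Then (i) and (ii) hold with $\nu=2$. The signs and values need not be random, and no distribution for them is supplied.

Chen, Niu, and Yuan [8] derived affine-scaled second order conditions for a class of problems that includes the examples above, and designed a smoothing trust region Newton method to satisfy them. Their conditions concern the restriction of $f$ to the subspace determined by the zero components of a point. This leaves open how to find a good subspace. For $\varphi(t)=t^q$, the origin is a local minimizer whatever $b$ is. More generally, local minimizers can be statistically poor [23]. In the worst case, (1.1) is strongly NP-hard to solve [7] and to approximate [9], and finding the sparsest solution is NP-hard [16].

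A $k$-sparse solution of $Ax=b$ is unique as soon as any $2k$ columns are linearly independent [10]. The standard guarantees ask for much more. They use restricted isometry type conditions [4, 13] or restricted curvature [15, 20]. The classical results for random supports require small coherence [3, 19]. Natarajan's bound for the greedy method [16] grows with the square of the norm of a pseudoinverse, and the preconditioning results in [14] need special structure.

The closest work is that of Chandrasekaran, Meka, and Stavropoulos [5], who treat arbitrary matrices and uniformly random supports. With $\|a_i\|\le1$ and $\|Ax^*\|\le1$, their efficient estimator achieves

$$\|A(\hat x-x^*)\|^2=O\Big(\sigma k\big(k/\sqrt\delta+\sqrt{\log n}\big)\log\log\kappa\Big)$$

for all but a fraction $\delta$ of the supports, where $\kappa$ is a sparse condition number. They allow sub-Gaussian noise and values that depend on the whole support, which we do not. Their estimator need not be sparse, and the bound is linear in $\sigma$. For $\sigma=0$ it is met by every solution of $Ax=b$, so it does not give recovery of $x^*$.

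Fix $\delta\in(0,1/2]$ and put $B=1+\log(\beta/\alpha)$. In section 2 we define an integer

$$r=O\big(\nu\,\delta^{-1}k^2B\log^3(nB/\delta)\big).$$

Under Assumption 1.1, each of the following holds with probability at least $1-4\delta$.

1. For noiseless data and every $A$, we find a solution of $Ax=b$ with at most $r$ nonzero components. If any $r+1$ columns are linearly independent, this solution is $x^*$ (Theorem 3.5).
2. For Gaussian noise and every $A$, we find a $4r$-sparse vector with squared prediction error $O(\sigma^2r\log(n/\delta))$. If $\|a_i\|\le1$ and $\lambda$ exceeds an explicit noise threshold, its objective value is within $\sigma^2+8r\lambda\varphi(\beta)$ of the infimum of (1.1) (Theorem 4.4).

The independence condition in the first statement holds after an arbitrarily small generic perturbation of any matrix with more than $r$ rows. The columns may be as close to parallel as one likes, and their number may be exponential in a power of $m$. We know of no published polynomial time recovery guarantee in this generality. The required rank is quadratic in $k$, whereas uniqueness needs only $2k$.

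Our method is a form of affine-scaled reweighted least squares [6, 18]. Its weights involve the quantities $a_i^T(\mu^2I+A\Gamma A^T)^{-1}a_i$ familiar from sparse Bayesian learning [21]. The multiplicative update with covariance-adapted noise is modeled on Eldan's stochastic localization [12], viewed as a sequence of Gaussian observations [11].

The main obstacle in the analysis is that the scaling is computed from $b$, so the support is no longer independent of it. We overcome this by smoothing the data in every iteration. Everything that the iterates reveal about one index $i_j$ is then described by a likelihood ratio, and this ratio is bounded by a weight that the method has already included in its scaling.

Section 2 describes the smoothing and the method. Section 3 shows that the method identifies a small subspace and proves exact recovery. Section 4 uses negative curvature steps to extract a sparse vector and bounds its global optimality gap.

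We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero components, and $C^\dagger$ for the pseudoinverse. Operations are counted in exact real arithmetic. A comparison, square root, exponential, logarithm, or standard normal sample counts as one operation.

## 2. Smoothing of the data and a reweighted least squares method.

### 2.1. Selection of parameters.

Set

$$K=4\log(2k/\delta),\qquad \underline w=16k^2,\qquad \overline w=\underline w\,e^{K+1},\qquad L=4\log(2nB\overline w).\tag{2.1}$$

Then $L\ge4K$, $L\ge24$, and $L=O(\log(nB/\delta))$. The trial values are

$$\Xi=\{\pm\alpha(1+1/L)^l:\ l=0,1,2,\dots\}\cap[-\beta,\beta].$$

Since $\log(1+1/L)\ge1/(2L)$, we have $|\Xi|\le4LB$. A *candidate* is a pair $c=(i,\xi)\in\{1,\dots,n\}\times\Xi$, and its vector is $v_c=\xi a_i$. The number of iterations and the target dimension are

$$T=\left\lfloor\frac{\delta n\overline w}{18\nu k^2L}\right\rfloor,\qquad r=\left\lceil\frac{5000\,\nu|\Xi|k^2L^2}{\delta}\right\rceil.\tag{2.2}$$

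If $r\ge n$, we simply return $J=\{1,\dots,n\}$ and $U=\operatorname{range}(A)$, for which Theorems 3.4 and 3.5 are immediate. We therefore assume $r<n$ in sections 2 and 3. This implies $T\ge1$.

Put $\bar\sigma=(\sigma^2+\eta^2/\delta^2)^{1/2}$, and take the smoothing parameter $\mu=\bar\sigma\sqrt T$. Draw independent standard normal vectors $g',g'_0,\dots,g'_{T-1}\in\mathbb R^m$ and let

$$b_t=b+\frac\eta\delta g'+\mu\Big(g'_t-\frac1T\sum_{s<T}g'_s\Big),\qquad 0\le t<T.\tag{2.3}$$

This is the device known as Gaussian cloning; see, e.g., [2]. For noiseless data, $\mu=0$ and $b_t=b$.

### 2.2. The method.

**ALGORITHM 1. SMOOTHING REWEIGHTED LEAST SQUARES METHOD.**

**Step 0.** Generate $b_0,\dots,b_{T-1}$. Set $w_0(c)=\overline w$ for every candidate $c$, and set $t=0$.

**Step 1.** Form
$$\gamma_{i,t}=\sum_{\xi\in\Xi}w_t(i,\xi)\,\xi^2,\qquad\Gamma_t=\operatorname{diag}(\gamma_{i,t}),\qquad C_t=\mu^2I+A\Gamma_tA^T.$$
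Draw a fresh standard normal vector $g_t\in\mathbb R^n$ and compute
$$p_t=C_t^\dagger\big(b_t+A\Gamma_t^{1/2}g_t\big).$$

**Step 2.** For every candidate compute
$$w^+(c)=w_t(c)\exp\Big(v_c^Tp_t-\tfrac12v_c^TC_t^\dagger v_c\Big).$$
Set $w_{t+1}(c)=w^+(c)$ if $w^+(c)\ge\underline w$, and $w_{t+1}(c)=0$ otherwise.

**Step 3.** Increase $t$ by one. If $t<T$, go to Step 1.

**Step 4.** Return $J=\{i:\gamma_{i,T-1}>0\}$ and the span $U$ of those eigenvectors of
$$H=\frac1T\sum_{t<T}A\Gamma_tA^TC_t^\dagger$$
whose eigenvalues exceed $1/2$.

For $\mu>0$, the vector $\Gamma_tA^Tp_t$ minimizes

$$\|Ax-b_t-A\Gamma_t^{1/2}g_t\|^2+\mu^2\sum_ix_i^2/\gamma_{i,t},$$

where $x_i=0$ if $\gamma_{i,t}=0$. Thus Step 1 solves an affine-scaled least squares problem with smoothed data. There are $T=O(nk^4/\delta^3)$ iterations, each using $O(m^3+m^2n+nBL)$ operations. For noiseless data only $J$ is needed, and no eigenvalues are computed.

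Define $M_t=(C_t^\dagger)^{1/2}$. Since $A\Gamma_tA^T=\sum_cw_t(c)v_cv_c^T$, we have

$$\sum_cw_t(c)(M_tv_c)(M_tv_c)^T\preceq I.\tag{2.4}$$

In particular, $\|M_tv_c\|^2\le1/w_t(c)$ whenever $w_t(c)>0$. The *effective dimension* at iteration $t$ is

$$d_t=\sum_cw_t(c)\|M_tv_c\|^2=\operatorname{tr}(A\Gamma_tA^TC_t^\dagger).\tag{2.5}$$

### 2.3. An equivalent process.

For $z\in\mathbb R^m$, let $\mathbb P_z$ be the law of the following process, and let $\mathbb E_z$ be the corresponding expectation. The weights start at $\overline w$. Given the past, draw $Y_t\sim N(M_tz,I)$ and perform Step 2 with $p_t=M_tY_t$. The weights $w_t$ and the matrix $M_t$ are functions of the history $(Y_0,\dots,Y_{t-1})$, and these functions do not depend on $z$.

**LEMMA 2.1.** *If $\zeta=0$, then, given the indices, the weights of Algorithm 1 have the same law as under $\mathbb P_{Ax^*}$. For general $\zeta$, the joint law of the indices and weights is within total variation distance $\delta$ of this law.*

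*Proof.* Let $\zeta=0$. The vectors $b_t-Ax^*$ are jointly normal, centered, and independent of the indices. The covariance between those with subscripts $s$ and $t$ is

$$\big(\bar\sigma^2+\mu^2(\mathbf 1_{s=t}-1/T)\big)I=\mu^2\mathbf 1_{s=t}I.$$

Hence they are independent. Given the indices and the earlier iterations, $b_t+A\Gamma_t^{1/2}g_t\sim N(Ax^*,C_t)$. Thus $p_t\sim N(C_t^\dagger Ax^*,C_t^\dagger)$, which is also the conditional law of $M_tY_t$.

If $\eta>0$, condition on $x^*$, the indices, $g$, and $\zeta$. The total variation distance between $\zeta+(\eta/\delta)g'$ and $(\eta/\delta)g'$ is at most $\delta\|\zeta\|/(\eta\sqrt{2\pi})\le\delta$. Applying the rest of the algorithm cannot increase this distance. ∎

## 3. Subspace identification and exact recovery.

In subsections 3.1 and 3.2 we draw the indices and then run the process $\mathbb P_y$, where

$$u_j=\xi_{j,i_j}a_{i_j},\qquad y=Ax^*=\sum_{j=1}^ku_j,\qquad y_j=y-u_j.$$

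### 3.1. Survival of the true candidates.

Let $\hat\xi_{j,i}\in\Xi$ be obtained by rounding $\xi_{j,i}$ toward zero, and put $c_{j,i}=(i,\hat\xi_{j,i})$. The *true candidates* are $c_j=c_{j,i_j}$. They satisfy

$$v_{c_j}=\kappa_ju_j,\qquad(1+1/L)^{-1}\le\kappa_j\le1.$$

For $u,v\in\mathbb R^m$, write $\langle u,v\rangle_t=\sum_{s<t}(M_su)^T(M_sv)$. Define

$$Q_{j,t}=\langle u_j,u_j\rangle_t,\qquad Z_{j,t}=\langle u_j,y_j\rangle_t,\qquad G_{j,t}=\sum_{s<t}(M_su_j)^T(Y_s-M_sy).$$

These are the accumulated signal, interference, and noise for the $j$th summand. Let $E_t$ be the event that

$$|Z_{j,s}|\le1\quad\text{and}\quad|G_{j,s}|\le Q_{j,s}/8+K\qquad\text{for all }j\text{ and all }s\le t.\tag{3.1}$$

It is determined by the indices and $Y_0,\dots,Y_{t-1}$, and $E_0$ always holds.

For fixed indices, multiplying the ratios of the conditional normal densities shows that the density of $\mathbb P_y$ with respect to $\mathbb P_{y_j}$, on histories of length $t$, is

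$$\Lambda_{j,t}=\exp(G_{j,t}+Q_{j,t}/2).\tag{3.2}$$

**LEMMA 3.1.** *Let $t\le T$. On $E_t$, the following hold for every $j$.*

(1) $w_s(c_j)>0$ *for all $s\le t$, and* $Q_{j,t}\le L$.

(2) $\|M_ty\|\le1$, $\ \langle y,y\rangle_t\le2kL$, *and* $\langle y_j,y_j\rangle_{t+1}\le2kL$.

(3) $\Lambda_{j,t}\le e^2\,w_t(c_j)/\overline w$.

*Proof.* As long as $c_j$ has not been set to zero, its weight is given by

$$\log\frac{w_s(c_j)}{\overline w}=\kappa_j(Q_{j,s}+Z_{j,s}+G_{j,s})-\frac{\kappa_j^2}2Q_{j,s}.\tag{3.3}$$

By (3.1), the right side is at least $\frac38\kappa_jQ_{j,s}-1-K\ge Q_{j,s}/4-1-K$. By induction and the choice of $\overline w$, the weight is not set to zero up to time $t$, and

$$w_s(c_j)\ge\underline w\exp(Q_{j,s}/4),\qquad s\le t.$$

From (2.4) we get

$$Q_{j,s+1}-Q_{j,s}=\|M_su_j\|^2\le\frac1{\kappa_j^2w_s(c_j)}\le k^{-2}\exp(-Q_{j,s}/4).\tag{3.4}$$

Since $e^{x/4}\le1+x$ on $[0,1]$, it follows that $\exp(Q_{j,s+1}/4)\le\exp(Q_{j,s}/4)+1$. Therefore $Q_{j,t}\le4\log(1+T)\le L$. This proves (1).

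By (3.4), $\|M_tu_j\|\le1/k$ for every $j$. Hence $\|M_ty\|\le1$ and $\|M_ty_j\|\le1$. Moreover,

$$\langle y,y\rangle_t=\sum_l(Q_{l,t}+Z_{l,t})\le k(L+1),$$

$$\langle y_j,y_j\rangle_{t+1}=\langle y,y\rangle_t-Q_{j,t}-2Z_{j,t}+\|M_ty_j\|^2\le k(L+1)+3.$$

Both bounds are at most $2kL$, which proves (2).

Finally, (3.2), (3.3), and $0\le1-\kappa_j\le1/L$ give

$$\log\Lambda_{j,t}-\log\frac{w_t(c_j)}{\overline w}=(1-\kappa_j)G_{j,t}+\frac{(1-\kappa_j)^2}2Q_{j,t}-\kappa_jZ_{j,t}\le\frac18+\frac KL+\frac1{2L}+1\le2.\qquad∎$$

The next lemma is the only place where the randomness of the support is used. Part (3) of Lemma 3.1 allows us to remove one summand from the data and then apply (2.4).

**LEMMA 3.2.** $\mathbb P(E_T)\ge1-2\delta$.

*Proof.* Given the indices, $\exp(\pm G_{j,t}/4-Q_{j,t}/32)$ are nonnegative martingales with initial value one. By the maximal inequality, each of them ever exceeds $e^{K/4}$ with probability at most $e^{-K/4}=\delta/(2k)$. Thus the second inequality in (3.1) holds for all $j$ and all $s\le T$, except with probability $\delta$.

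To control the interference, define

$$X_j=\sum_{t<T}\mathbf 1_{E_t}\big((M_tu_j)^TM_ty_j\big)^2.$$

Condition on the indices $i_l$, $l\ne j$. By Assumption 1.1(ii), the vector $z=y_j$ is then fixed. For each possible value $i$ of $i_j$, let $E_t^i$ and $\Lambda_t^i$ denote $E_t$ and $\Lambda_{j,t}$ with $i_j=i$, regarded as a set of histories and a function of the history. Assumption 1.1(i) and (3.2) yield

$$\mathbb E[X_j\mid i_l,\ l\ne j]\le\frac\nu n\sum_{t<T}\mathbb E_z\Big[\sum_i\mathbf 1_{E_t^i}\,\Lambda_t^i\,\big(\xi_{j,i}(M_ta_i)^TM_tz\big)^2\Big],\tag{3.5}$$

where $i$ runs over these possible values. The measure $\mathbb P_z$ is the same for all $i$.

On $E_t^i$, Lemma 3.1 gives $\Lambda_t^i\le e^2w_t(c_{j,i})/\overline w$ and $\langle z,z\rangle_{t+1}\le2kL$. Also $e^2(1+1/L)^2\le9$, and the candidates $c_{j,i}$ are distinct for distinct $i$. By (2.4), the sum over $i$ in (3.5) is therefore at most

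$$\frac9{\overline w}\mathbf 1_{\{\langle z,z\rangle_{t+1}\le2kL\}}\sum_cw_t(c)\big((M_tv_c)^TM_tz\big)^2\le\frac9{\overline w}\mathbf 1_{\{\langle z,z\rangle_{t+1}\le2kL\}}\|M_tz\|^2.$$

The numbers $\|M_tz\|^2$ are the increments of $\langle z,z\rangle_t$. Hence, for every history, the sum of the right side over $t$ is at most $18kL/\overline w$. We obtain

$$\mathbb EX_j\le\frac{18\nu kL}{n\overline w}.$$

Suppose that $E_T$ fails although the second inequality in (3.1) holds throughout. Let $t$ be the first time at which $|Z_{j,t}|>1$ for some $j$. Then $E_s$ holds for all $s<t$, and the Cauchy–Schwarz inequality gives $1<Z_{j,t}^2\le TX_j$. By Markov's inequality and (2.2), this has probability at most

$$T\sum_j\mathbb EX_j\le\frac{18\nu k^2LT}{n\overline w}\le\delta.\qquad∎$$

### 3.2. Reduction of the effective dimension.

We next show that a large effective dimension forces a concave power of the weights to decrease. Let $W=n|\Xi|\overline w$ be the initial total weight.

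**LEMMA 3.3.** *With probability at least $1-3\delta$, the event $E_T$ holds and $T^{-1}\sum_{t<T}d_t\le r/2$.*

*Proof.* Put

$$\theta=1-1/L,\qquad\Phi_t=\sum_cw_t(c)^\theta,\qquad F_t=E_t\cap\{\Phi_s\le3W\text{ for all }s\le t\}.$$

Then $\Phi_0\le W$. Fix $t<T$, condition on the indices and $Y_0,\dots,Y_{t-1}$, and suppose that $F_t$ holds. Denote the conditional mean and variance by $\mathbb E_t$ and $\operatorname{Var}_t$. All sums below run over candidates with $w_c:=w_t(c)>0$, so that $w_c\ge16$.

Let $z_c=M_tv_c$ and $m_c=z_c^TM_ty$. By (2.4) and Lemma 3.1(2), $\|z_c\|\le1/4$ and $|m_c|\le1/4$. Setting weights to zero can only decrease $\Phi_{t+1}$, so

$$\Phi_{t+1}\le\Psi_t:=\sum_cV_c,\qquad V_c=w_c^\theta\exp\big(\theta z_c^TY_t-\theta\|z_c\|^2/2\big).$$

*The mean.* We use the inequality $e^{a-a'}\le1+2|a|-a'/2$, valid for $|a|\le1$ and $0\le a'\le1$. It gives

$$\mathbb E_tV_c=w_c^\theta\exp\Big(\theta m_c-\frac{\theta(1-\theta)}2\|z_c\|^2\Big)\le w_c^\theta\Big(1+2|m_c|-\frac{\|z_c\|^2}{8L}\Big).$$

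By the Cauchy–Schwarz inequality, (2.4), and $w_c^{2\theta-1}\le w_c^\theta$,

$$\sum_cw_c^\theta|m_c|\le\Big(\sum_cw_c^{2\theta-1}\Big)^{1/2}\Big(\sum_cw_cm_c^2\Big)^{1/2}\le\sqrt{3W}\,\|M_ty\|.$$

From (2.1) we have $\log(3W)\le L/4+\log(6L)\le L-1$. Since $w_c^\theta\le3W$, this implies $w_c^{1-\theta}\le(3W)^{1/(L-1)}\le e$. Hence $\sum_cw_c^\theta\|z_c\|^2\ge d_t/e$, and

$$\mathbb E_t\Psi_t\le\Phi_t+2\sqrt{3W}\,\|M_ty\|-\frac{d_t}{8eL}.\tag{3.6}$$

*The variance.* The Gaussian Poincaré inequality [1] states that $\operatorname{Var}\Psi(Y)\le\mathbb E\|\nabla\Psi(Y)\|^2$ for a continuously differentiable $\Psi$ and a normal vector $Y$ with identity covariance. By (2.4), the matrix with columns $\sqrt{w_c}\,z_c$ has norm at most one. Therefore

$$\|\nabla\Psi_t\|^2=\theta^2\Big\|\sum_cV_cz_c\Big\|^2\le\sum_cV_c^2/w_c.$$

Since

$$\mathbb E_tV_c^2=w_c^{2\theta}\exp\big(2\theta m_c+(2\theta^2-\theta)\|z_c\|^2\big)\le2w_c^{2\theta},$$

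we obtain $\operatorname{Var}_t\Psi_t\le2\Phi_t\le6W$.

*Summation.* The martingale $D_t=\sum_{s<t}\mathbf 1_{F_s}(\Psi_s-\mathbb E_s\Psi_s)$ satisfies $\mathbb ED_T^2\le6WT$. By Kolmogorov's inequality,

$$\mathbb P\Big(\max_{t\le T}D_t>W\Big)\le6T/W\le\delta.$$

Together with Lemma 3.2, this shows that $E_T$ and $\max_tD_t\le W$ both hold with probability at least $1-3\delta$.

Work on this event. Let $t\le T$, and suppose that $F_s$ holds for all $s<t$. Lemma 3.1(2) gives $\sum_{s<t}\|M_sy\|\le\sqrt{2kLT}$, and (2.2) gives $24kLT\le W$. Summing (3.6), we find

$$\Phi_t+\frac1{8eL}\sum_{s<t}d_s\le\Phi_0+D_t+2\sqrt{6WkLT}\le3W.$$

Thus $F_t$ holds, and by induction this inequality is valid for $t=T$. Finally, $T\ge\delta n\overline w/(36\nu k^2L)$, so

$$\frac1T\sum_{t<T}d_t\le\frac{24eLW}T\le\frac{864e\,\nu|\Xi|k^2L^2}\delta\le\frac r2.\qquad∎$$

### 3.3. Main results.

**THEOREM 3.4 (subspace identification).** *Let $A$ be any real matrix, and let Assumption 1.1 hold. With probability at least $1-4\delta$, the subspace returned by Algorithm 1 satisfies*

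$$\dim U\le r\qquad\text{and}\qquad\operatorname{dist}(x_i^*a_i,U)\le\bar\sigma\sqrt{2L},\quad i=1,\dots,n.\tag{3.7}$$

*If $\eta=0$, the probability is at least $1-3\delta$.*

*Proof.* By Lemma 2.1, it suffices to verify (3.7) on the event of Lemma 3.3. The matrix $H$ is symmetric, $0\preceq H\preceq I$, and $\operatorname{tr}H\le r/2$ by (2.5). Hence $\dim U\le r$. Also $\operatorname{dist}(u,U)^2\le2u^T(I-H)u$ for every $u$.

If $\mu>0$, then $I-H=\mu^2T^{-1}\sum_{t<T}C_t^{-1}$. Lemma 3.1(1) gives

$$u_j^T(I-H)u_j=\bar\sigma^2Q_{j,T}\le\bar\sigma^2L.$$

If $\mu=0$, then $A\Gamma_tA^TC_t^\dagger$ is the orthogonal projector onto the span of the columns with $\gamma_{i,t}>0$. This span contains $u_j$ by Lemma 3.1(1), so $Hu_j=u_j$. ∎

**THEOREM 3.5 (exact recovery).** *Let $A$ be any real matrix, and let Assumption 1.1 hold with $\sigma=\eta=0$. With probability at least $1-3\delta$, the set $J$ contains the support of $x^*$ and $\operatorname{rank}A_J\le r$. In that case:*

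(1) *Gaussian elimination on $A_J$ gives a vector $\hat x$ with $A\hat x=b$ and $\|\hat x\|_0\le r$.*

(2) *If every set of at most $r+1$ columns of $A$ is linearly independent, then $\hat x=x^*$, and this is the unique sparsest solution of $Ax=b$.*

*The number of operations is bounded by a polynomial in $m$, $n$, $B$, and $1/\delta$.*

*Proof.* Here $\mu=0$, so $d_t$ is the rank of the columns with $\gamma_{i,t}>0$. A zero weight remains zero, so $d_t$ is nonincreasing. On the event of Lemma 3.3, we therefore have $\operatorname{rank}A_J=d_{T-1}\le r$. Lemma 3.1(1) shows that $J$ contains the support. Thus $A_Jx_J=b$ is consistent, and a basic solution proves (1).

Under the hypothesis of (2), $|J|>r$ would imply $\operatorname{rank}A_J>r$. Hence $|J|\le r$, the matrix $A_J$ has full column rank, and $\hat x=x^*$. Since $r\ge2k$, there is no other solution with at most $k$ nonzero components. The operation count was given in subsection 2.2. ∎

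**COROLLARY 3.6.** *Let $\mathcal C\subset\mathbb R^n$ be a linear subspace, given by a basis, in which every nonzero vector has more than $r+1$ nonzero components. Let $x^*$ satisfy Assumption 1.1(i), (ii). Then any $v\in\mathcal C$ is recovered from $v+x^*$ with probability at least $1-3\delta$, using a number of operations polynomial in $n$, $B$, and $1/\delta$.*

*Proof.* Apply Theorem 3.5 to a matrix $A$ with null space $\mathcal C$ and to $b=A(v+x^*)=Ax^*$. ∎

**Remark 3.1.** If $\alpha=\beta$, then $|\Xi|=2$ and $r=O(\nu\delta^{-1}k^2\log^2(n/\delta))$. If an error in the data is acceptable, the lower bound $\alpha$ can be chosen freely. Indeed, replacing all values of smaller magnitude by $\alpha$ changes $Ax^*$ by at most $2k\alpha\max_i\|a_i\|$, and this change can be included in $\zeta$.

## 4. Sparse solutions and global optimality.

In this section $\bar\sigma>0$. We convert the subspace $U$ into a sparse vector and compare that vector with the infimum of (1.1).

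### 4.1. A negative curvature method.

Let $P$ be the orthogonal projector onto $U^\perp$, and fix an integer $s\ge1$. Put

$$\omega_i=\|Pa_i\|,\qquad\Omega=k\bar\sigma\sqrt{2L},\qquad\tau=\Omega/s.$$

We use the auxiliary function and index set

$$F(x)=\|Ax-b\|^2+2\sum_{i=1}^n\omega_i|x_i|\,(\tau-\omega_i|x_i|)_+,\qquad I(x)=\{i:x_i\ne0,\ \omega_i|x_i|<\tau\}.$$

The following procedure is a deterministic variant of Maurey's sparsification argument [17].

**ALGORITHM 2. NEGATIVE CURVATURE METHOD.**

**Step 0.** If $\dim U>r$, report failure. Otherwise let $x$ solve the convex quadratic program
$$\min\|Ax-b\|^2\quad\text{s.t.}\quad\sum_i\omega_i|x_i|\le\Omega,\quad\|x\|_1\le k\beta.\tag{4.1}$$

**Step 1.** If $|I(x)|\le2r+4$, return $\hat x=x$. Otherwise find $z\ne0$, supported on $I(x)$, such that
$$Az\in U^\perp,\qquad\sum_i\operatorname{sign}(x_i)z_i=0,\qquad\sum_i\omega_i\operatorname{sign}(x_i)z_i=0,\tag{4.2}$$
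$$\|PAz\|^2-2\sum_i\omega_i^2z_i^2\le0.\tag{4.3}$$

**Step 2.** Consider the interval of all $t$ for which $\operatorname{sign}(x_i)(x_i+tz_i)\ge0$ and $\omega_i|x_i+tz_i|\le\tau$ for every $i\in I(x)$. Replace $x$ by $x+tz$, where $t$ is an endpoint with the smaller value of $F$. Go to Step 1.

**LEMMA 4.1.** *If $\dim U\le r$, Algorithm 2 is well defined and stops after at most $n$ moves. No move increases $F$ or changes $\|x\|_1$ or $\sum_i\omega_i|x_i|$.*

*Proof.* Consider the Gram matrix of the unit vectors $Pa_i/\omega_i$ with $i\in I(x)$ and $\omega_i>0$. Its trace equals its order, so at most half of its eigenvalues exceed $2$. Coordinates with $\omega_i=0$ do not contribute to (4.3). Hence (4.3) holds on a subspace of dimension at least $|I(x)|/2>r+2$. Since (4.2) consists of at most $r+2$ linear equations, a suitable $z$ exists. It is found by diagonalizing the form in (4.3) on the solution space of (4.2).

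The second condition in (4.2) shows that the numbers $\operatorname{sign}(x_i)z_i$ take both signs. The interval in Step 2 is therefore compact, and it contains $0$ in its interior. On this interval $F(x+tz)$ is a quadratic polynomial in $t$. Since $Az=PAz$, the coefficient of $t^2$ is the left side of (4.3). The polynomial is thus concave, and its minimum is attained at an endpoint. At that endpoint some index leaves $I(x)$, and none enters. The two sums are preserved by (4.2). ∎

**THEOREM 4.2.** *Let $A$ be any real matrix, and let Assumption 1.1 hold with $\bar\sigma>0$. Whenever (3.7) holds, and hence with probability at least $1-4\delta$, Algorithms 1 and 2 return $\hat x$ with*

$$\|\hat x\|_0\le2r+4+s,\qquad\|\hat x\|_1\le k\beta,\qquad\|A\hat x-b\|^2\le\|Ax^*-b\|^2+\frac{4k^2L\bar\sigma^2}s.$$

*Proof.* By (3.7), $x^*$ is feasible for (4.1). Let $x^0$ be the solution found in Step 0. By Lemma 4.1, $\hat x$ is feasible as well. It therefore has at most $\Omega/\tau=s$ nonzero components outside $I(\hat x)$. Moreover,

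$$\|A\hat x-b\|^2\le F(\hat x)\le F(x^0)\le\|Ax^*-b\|^2+2\tau\Omega,$$

and $2\tau\Omega=4k^2L\bar\sigma^2/s$. ∎

For example, let $\sigma=0$ and $s=\lceil4k^2L/(\rho\delta^2)\rceil$ with $\rho>0$. Then $\|A\hat x-b\|^2\le(1+\rho)\eta^2$, even though the noise may be chosen with knowledge of $x^*$.

### 4.2. Global bounds for (1.1).

Now let $\eta=0$ and $\sigma>0$. Write

$$\varepsilon=\sigma g,\qquad h=8\sigma\sqrt{\log(n/\delta)},$$

and let $P_S$ be the orthogonal projector onto $\operatorname{span}\{a_i:i\in S\}$. The second part of the next lemma is a form of the null consistency property of Zhang and Zhang [22]. We include its proof.

**LEMMA 4.3.** *With probability at least $1-\delta$,*

$$\|P_S\varepsilon\|^2\le|S|h^2/8\qquad\text{for all }S\subseteq\{1,\dots,n\}.\tag{4.4}$$

*If (4.4) holds, $\max_i\|a_i\|\le1$, and $\lambda\varphi(h)\ge h^2$, then*

$$2\varepsilon^TAz\le\|Az\|^2+\lambda\sum_i\varphi(|z_i|)\qquad\text{for all }z\in\mathbb R^n.\tag{4.5}$$

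*Proof.* A chi-square variable with at most $j$ degrees of freedom exceeds $t$ with probability at most $2^{j/2}e^{-t/4}$. Hence (4.4) fails with probability at most $\sum_{j\ge1}(\sqrt2\,\delta^2/n)^j\le\delta$.

Given $z$, start from $S=S_0=\{i:|z_i|\ge h\}$. While some $i$ satisfies $|a_i^T(I-P_S)\varepsilon|>h/2$, add it to $S$. Each addition increases $\|P_S\varepsilon\|^2$ by more than $h^2/4$, so (4.4) implies $|S|\le2|S_0|$. For the final set,

$$2\varepsilon^TAz=2(P_S\varepsilon)^TAz+2\sum_{i\notin S}z_i\,a_i^T(I-P_S)\varepsilon\le\|Az\|^2+|S_0|h^2+h\sum_{i\notin S_0}|z_i|.$$

Concavity and monotonicity give $\lambda\varphi(t)\ge\min\{ht,h^2\}$, and (4.5) follows. ∎

**THEOREM 4.4 (prediction error and global optimality gap).** *Let Assumption 1.1 hold with $\eta=0$ and $\sigma>0$, and run Algorithms 1 and 2 with $s=r$. With probability at least $1-4\delta$, the following statements hold.*

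(1) *With no condition on $A$,*
$$\|\hat x\|_0\le4r\qquad\text{and}\qquad\|A(\hat x-x^*)\|^2\le3rh^2.$$

(2) *If $\max_i\|a_i\|\le1$, then for every concave nondecreasing $\varphi$ with $\varphi(0)=0$ and every $\lambda$ with $\lambda\varphi(h)\ge h^2$,*
$$f(\hat x)-\inf_{x\in\mathbb R^n}f(x)\le\sigma^2+8r\lambda\,\varphi\Big(\frac{k\beta}{4r}\Big)\le\sigma^2+8r\lambda\varphi(\beta).$$

*Proof.* Relations (3.7) and (4.4) hold together with probability at least $1-4\delta$. Since $r\ge4k^2L$, Theorem 4.2 gives

$$\|\hat x\|_0\le4r,\qquad\|\hat x\|_1\le k\beta,\qquad\|A\hat x-b\|^2\le\|\varepsilon\|^2+\sigma^2.\tag{4.6}$$

(1) Let $S$ be the support of $z=\hat x-x^*$, so that $|S|\le5r$. By (4.6),

$$\|Az\|^2\le2\|P_S\varepsilon\|\,\|Az\|+\sigma^2.$$

Hence $\|Az\|^2\le4\|P_S\varepsilon\|^2+2\sigma^2\le3rh^2$.

(2) The function $\varphi$ is subadditive and nondecreasing. For every $z$, inequality (4.5) therefore gives

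$$f(x^*+z)\ge\|\varepsilon\|^2+\lambda\sum_i\big(\varphi(|x_i^*+z_i|)-\varphi(|z_i|)\big)\ge\|\varepsilon\|^2-\lambda k\varphi(\beta).$$

On the other hand, (4.6) and Jensen's inequality give

$$f(\hat x)\le\|\varepsilon\|^2+\sigma^2+4r\lambda\varphi\big(k\beta/(4r)\big).$$

By concavity, $k\varphi(\beta)\le4r\varphi(k\beta/(4r))$. Subtracting the two bounds completes the proof. ∎

**Remark 4.1.** The vector $\hat x$ does not depend on $\varphi$ or $\lambda$. Every point with a smaller value of $f$ also satisfies the bound in part (2). Thus $\hat x$ is a natural starting point for a local method such as that of [8].

**Remark 4.2.** The model in [8] allows penalties $\sum_i\varphi(|(Dx)_i|)$. Suppose that $D$ has full row rank, and let $\Pi$ be the orthogonal projector onto the orthogonal complement of $A(\ker D)$. Substituting $z=Dx$ and minimizing over $\ker D$ turns the least squares version of that model into (1.1), with matrix $\Pi AD^\dagger$ and data $\Pi b$. This transformation may make the matrix very ill conditioned. Theorems 3.4, 3.5, 4.2, and 4.4 still apply, provided that $Dx^*$ satisfies Assumption 1.1(i), (ii) and their hypotheses on the matrix are read for $\Pi AD^\dagger$.

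## 5. Conclusion.

For a sparse vector with random positions and a known range of magnitudes, linear independence of small sets of columns suffices for exact recovery in polynomially many real arithmetic operations. No quantitative conditioning is needed, and the size of these sets is polylogarithmic in the number of columns. With Gaussian noise, the same method leads to a sparse estimator with prediction error $O(\sigma^2r\log(n/\delta))$. For normalized columns and large enough $\lambda$, it also bounds the global optimality gap of (1.1).

The constants have not been optimized, and we make no claim about practical efficiency or floating point implementation. We have not determined whether $k^2$ can be replaced by $k$, whether the factor $B$ can be removed, or whether the values may depend on the entire support, while keeping the polylogarithmic dependence on $n$.
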